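\documentclass{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amsthm,amssymb,booktabs,mathptmx}
\usepackage[margin=1in]{geometry}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eu}{\mathrm{e}}
\newcommand{\ts}{\widetilde s}
\newcommand{\te}{\widetilde e}
\newcommand{\OD}{\operatorname{OPT}_{\mathrm{D}}}
\newcommand{\OC}{\operatorname{OPT}_{\mathrm{C}}}
\newcommand{\LD}{\operatorname{LP}_{\mathrm{D}}}
\newcommand{\LC}{\operatorname{LP}_{\mathrm{C}}}

\title{Exact Relaxation Gaps for Dynamic Interval Scheduling\\ with Localized Start Times}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
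\noindent
Gong and Toriello proposed linear relaxations for scheduling tasks whose random intervals stay hidden until acceptance. We determine the worst-case gaps of these relaxations for interval tasks whose start times lie in windows of at most $K$ slots, with arbitrary weights and end-time distributions. In their main model, the gap is exactly $2$ for $K=1$ and exactly $K+1/(\eu-1)$ for $K\geq2$. An efficient index policy gives the upper bounds, and unit-weight instances give the lower bounds. Every relaxation that is valid for the hindsight optimum has gap at least $K$. In their conservative model, the gap of their relaxation is exactly $K$.
\end{abstract}

\section{Introduction}

In \emph{interval scheduling}, one chooses a heaviest set of disjoint intervals from a given collection, and the linear program with one capacity constraint per time slot is exact. Gong and Toriello~\cite{GT} introduced a sequential version, \emph{dynamic scheduling with random start and end times} (DSRSE), related to dynamic node packing~\cite{MT}. Here the scheduler sees a task's interval only after accepting it, and each acceptance deletes the tasks in conflict with it. In a conservative version (CDSRSE), a possible conflict is enough for deletion.

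Gong and Toriello extend the linear program to both models and observe small gaps on random instances. Their analysis compares the relaxations with a pessimistic schedule, which reserves every slot that a task might use. The resulting error is additive for DSRSE, and depends on the smallest positive occupation probability for CDSRSE. Neither bound gives a constant factor, even when all start times are known. They note that their additive bound says more when the endpoint distributions are localized. We ask exactly what localization guarantees, and how much a better policy or relaxation could add.

Guarantees are known in several neighboring models. If random requests for intervals of length at most $L$ are revealed on arrival in an arbitrary order, the best competitive ratio is $\Theta(\log L/\log\log L)$~\cite{IW,CMT}. If requests for a reusable resource arrive chronologically, factor-two guarantees are available~\cite{DSSX,RST}; see~\cite{AHL,WTB} for non-reusable resources. In these models, a duration is either seen before acceptance or independent of it. The DSRSE relaxation may instead select the short realizations of a task, which the scheduler cannot see, so those results do not apply to it directly. We know of no earlier constant-factor guarantee for DSRSE with known starts.

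We show that it suffices to localize one endpoint. We measure start-time uncertainty either by the \emph{width} $K$, the largest number of slots in a start window, or by the \emph{depth} $h\leq K-1$, a measure of how the windows overlap that is defined in Section~\ref{sec:D}. For instances consisting of interval tasks, the supremum of the ratio between the relaxation and the optimal policy is as follows.
\begin{center}
\begin{tabular}{lccc}
\toprule
 & known starts & depth at most $h$ & width at most $K$, $K\geq 2$\\
\midrule
DSRSE & $2$ & $h+2$ & $K+1/(\eu-1)$\\
CDSRSE & $1$ & $h+1$ & $K$\\
\bottomrule
\end{tabular}
\end{center}
Sections~\ref{sec:D} and~\ref{sec:C} give efficient policies with these guarantees. The main step shows that a scheduler with hidden intervals can match an online scheduler that sees a Poisson sample of the end times. Section~\ref{sec:U} shows that the DSRSE factors cannot be lowered, even by a scheduler that knows every interval. It also shows that relaxations valid in hindsight can improve them by at most $1$, or by at most $1/(\eu-1)<0.582$ in the last column. Section~\ref{sec:M} finds the exact DSRSE gap when the localized endpoint may differ between tasks and when singleton tasks are present.

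\section{Dynamic Scheduling with Localized Start Times}\label{sec:D}

We use the model of~\cite{GT}. There are slots $M=[m]$ and independent tasks $N=[n]$ with weights $w_i\geq0$. An \emph{interval task} occupies $I_i=[\ts_i,\te_i]$, where the endpoints are independent, $P^s_{ik}=\Pr(\ts_i=k)$ and $P^e_{ik}=\Pr(\te_i=k)$. The extreme values of $\ts_i$ are $a_i\leq b_i$, those of $\te_i$ are $c_i\leq d_i$, and $b_i\leq c_i$. The task therefore always occupies its \emph{core} $[b_i,c_i]$. A \emph{singleton task} occupies one random slot. For either type, $P^o_{ik}=\Pr(k\in I_i)$. \emph{Until Section~\ref{sec:M}, all tasks are interval tasks.}

In DSRSE, accepting an available task $i$ earns $w_i$, reveals $I_i$, and deletes every other task $j$ with $I_j\cap I_i\neq\emptyset$. The scheduler sees which tasks are deleted. Given the history, the interval of an available task has its original law conditioned on avoiding the occupied slots. We allow a policy to stop early, since further acceptances cannot reduce its reward. Let $\OD$ be the optimal expected reward, and let $\alpha(G)$ be the largest weight of a set of tasks with disjoint realized intervals. We call $\E[\alpha(G)]$ the \emph{hindsight optimum}.

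The \emph{width} of an instance is $\max_i(b_i-a_i+1)$. Its \emph{depth} is the maximum, over slots $r$, of the largest number of pairwise disjoint cores among the tasks with $a_i\leq r<b_i$. Known starts correspond to width $1$, or equivalently to depth $0$. Suppose the width is at most $K$ and each core has at least $\ell$ slots. The cores counted at $r$ then begin in $[r+1,r+K-1]$, so
\begin{equation}\label{eq:depth}
\text{depth}\leq\lceil (K-1)/\ell\rceil\leq K-1.
\end{equation}
Neither parameter limits the spread of the end times. Even at depth $0$, the optimal value is hard to compute and can be smaller than the hindsight optimum.

\begin{proposition}
Computing $\OD$ is \#P-hard under Turing reductions, even with known starts.
\end{proposition}
\begin{proof}
Given positive integers $v_1,\dots,v_n,C$, it is \#P-hard to count the subsets of the $v_i$ with sum at most $C$; see~\cite{DF}. Let task $i\in[n]$ have weight $v_i$, start at $i$, and end at $i$ or $n+1$ with equal probability. Add a task $[1,n]$ of weight $C$ and a task $[n+1,n+1]$ of weight $W=C+2+\sum_iv_i$. The last task belongs to every heaviest schedule, and accepting it first reveals all intervals. Hence $\OD=W+\E\max\{C,X\}$, where $X$ is the sum of a uniformly random subset of the $v_i$. Raising the weight of $[1,n]$ to $C+1$ increases this value by $\Pr(X\leq C)$.
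\end{proof}

\begin{example}\label{eg}
Let task $1$ have weight $2$ and interval $[1,1]$ or $[1,3]$ with equal probability. Let tasks $2$ and $3$ be $[2,2]$ and $[1,2]$, with weights $4$ and $5$. Accepting task $1$, $2$ or $3$ first yields $4$, $5$ or $5$ in expectation. Thus $\OD=5$, while $\E[\alpha(G)]=11/2$.
\end{example}

\subsection{Relaxations}

The relaxation of~\cite{GT} has a copy of each variable for every decision stage. Summing over stages gives the following program. The two have the same value, because any solution below can be placed in the first stage.
\begin{equation}\label{DLP}\tag{DLP-P}
\begin{aligned}
\LD:=\max_{x\geq0}\quad&\sum_i w_ix_i\\
\text{s.t.}\quad&x_i=\sum_kx^s_{ik}=\sum_kx^e_{ik},&&i\in N,\\
&x^s_{ik}\leq P^s_{ik},\quad x^e_{ik}\leq P^e_{ik},&&i\in N,\ k\in M,\\
&\sum_i\Bigl(\sum_{k\leq r}x^s_{ik}-\sum_{k<r}x^e_{ik}\Bigr)\leq1,&&r\in M.
\end{aligned}
\end{equation}
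We call the term in parentheses the \emph{load} of $i$ at $r$. It is nonnegative, equals $x_i$ on the core, and equals $\sum_{k\geq r}x^e_{ik}$ when $r\geq b_i$. The probabilities with which a hindsight-optimal schedule uses each task and endpoint are feasible, so
\[
\OD\leq\E[\alpha(G)]\leq\LD.
\]
Width and depth enter our upper bounds only through the next lemma.

\begin{lemma}\label{lem:load}
For $x$ feasible in~\eqref{DLP} and $r\in M$, let
\[
y_r:=\sum_ix^e_{ir},\qquad B_r:=\sum_{i:\,a_i\leq r}\ \sum_{k>r}x^e_{ik}.
\]
Then $y_r\leq1$. If the depth is at most $h$, then $y_r+B_r\leq h+1$. If the width is at most $K$, where $K\geq2$, then $B_r\leq K-1$.
\end{lemma}
\begin{proof}
A task with $b_i\leq r$ contributes its load at $r$ to $y_r+B_r$. These tasks contribute at most $1$ in total, and no others contribute to $y_r$. A task with $a_i\leq r<b_i$ contributes $x_i$. The cores of such tasks are intervals, no $h+1$ of which are pairwise disjoint, so some set of at most $h$ slots meets them all. The capacity constraints at those slots bound their total contribution by $h$.

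For the last claim, $B_m=0$. If $r<m$, a task with $a_i\leq r$ contributes to $B_r$ its load at slot $\max\{b_i,r+1\}$. This slot lies in $[r+1,r+K-1]$.
\end{proof}

We also need a standard correlation-gap estimate; compare~\cite{ADSY}. Let $\varphi(y):=y/(1-\eu^{-y})$, with $\varphi(0):=1$. This function is increasing, and $\varphi(y)\leq1+y$.

\begin{lemma}\label{lem:cg}
Let $u_i\in\mathbb R$, $z_i\geq0$ and $y=\sum_iz_i$. Suppose that a random set $R$ contains each $i$ independently with probability at least $1-\eu^{-z_i}$. Then
\[
\sum_iz_iu_i\leq\varphi(y)\,\E\max\bigl(\{0\}\cup\{u_i:i\in R\}\bigr).
\]
\end{lemma}
\begin{proof}
For $t\geq0$, put $z(t)=\sum_{i:u_i>t}z_i\leq y$. The maximum exceeds $t$ with probability at least $1-\eu^{-z(t)}\geq z(t)/\varphi(y)$. Integrate over $t\geq 0$.
\end{proof}

\subsection{An Auxiliary Online Problem}

Fix $S\subseteq N$. Independently for each $i\in S$ and $k\in M$, task $i$ is \emph{offered at $k$} with probability $1-\exp(-P^e_{ik})$. This offer is the interval $[a_i,k]$ with weight $w_i$. An online rule scans the slots $r,r-1,\dots,1$. At each slot it sees the offers made there and irrevocably accepts or rejects them, keeping the accepted intervals disjoint.

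Let $F_S(r)$ be the optimal expected reward. Then $F_S(0)=0$, and the Bellman equation is
\begin{equation}\label{eq:F}
F_S(r)=\E\max\bigl(\{F_S(r-1)\}\cup\{\sigma^S_i:i\in S\text{ is offered at }r\}\bigr),
\qquad \sigma_i^S:=w_i+F_S(a_i-1).
\end{equation}
The recursion is well defined because a task offered at $r$ has $a_i\leq r$. We call $\sigma^S_i$ the \emph{index} of $i$ in $S$. Since offers can be ignored, $F_S(r)$ is nondecreasing in both $S$ and $r$.

We first compare this problem with~\eqref{DLP}. As is common in online allocation~\cite{AHL,WTB}, increments of the value function serve as prices.

\begin{proposition}\label{prop:LP}
If the depth is at most $h$, then $\LD\leq(h+2)F_N(m)$. If the width is at most $K$, where $K\geq2$, then $\LD\leq\bigl(K+\frac1{\eu-1}\bigr)F_N(m)$.
\end{proposition}
\begin{proof}
Let $\mu_r=F_N(r)-F_N(r-1)\geq0$ and $u_{ir}=\sigma^N_i-F_N(r-1)$, and let $x$ be feasible. By~\eqref{eq:F},
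\[
\mu_r=\E\max\bigl(\{0\}\cup\{u_{ir}:i\text{ is offered at }r\}\bigr).
\]
Since $x^e_{ir}\leq P^e_{ir}$, Lemma~\ref{lem:cg} gives $\sum_ix^e_{ir}u_{ir}\leq\varphi(y_r)\mu_r$. For $r\geq a_i$ we have $w_i=u_{ir}+\sum_{k=a_i}^{r-1}\mu_k$. Therefore
\[
\sum_iw_ix_i=\sum_{i,r}x^e_{ir}\Bigl(u_{ir}+\sum_{k=a_i}^{r-1}\mu_k\Bigr)\leq\sum_r\mu_r\bigl(\varphi(y_r)+B_r\bigr).
\]
By Lemma~\ref{lem:load}, the coefficient of $\mu_r$ is at most $1+y_r+B_r\leq h+2$ in the first case. In the second case it is at most $\varphi(1)+K-1=K+1/(\eu-1)$. Finally, $\sum_r\mu_r=F_N(m)$.
\end{proof}

An online rule sees end times before accepting, so it is not a DSRSE policy. The next lemma lets us recover its value anyway, by splitting the online problem at the end time of one task. Write $S_{>z}:=\{j\in S:a_j>z\}$.

\begin{lemma}\label{lem:split}
Let $i\in S$, let $\sigma:=\max_{j\in S}\sigma_j^S$, and let $0\leq r\leq m$. Then
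\[
F_S(r)\leq\Pr(\te_i>r)\,F_{S\setminus\{i\}}(r)+\sum_{z\leq r}P^e_{iz}\bigl(\sigma+F_{S_{>z}}(r)\bigr).
\]
\end{lemma}
\begin{proof}
Define $g(z)=\sigma+F_{S_{>z}}(r)$ for $z\leq r$, and $g(z)=F_{S\setminus\{i\}}(r)$ for $r<z\leq\infty$. We must show that $F_S(r)\leq\E\,g(\te_i)$. Induction in~\eqref{eq:F} gives $F_S(r)\leq\sigma$. Together with monotonicity in $S$, this shows that $g$ is nonincreasing.

Let $Z$ be the smallest slot in $[1,r]$ at which $i$ is offered, with $Z=\infty$ if there is none. We claim that an optimal online rule earns at most $g(z)$ in expectation given $Z=z$. For $z=\infty$, the rule receives only the offers of $S\setminus\{i\}$, and the claim is immediate. Otherwise $a_i\leq z\leq r$, and we divide the accepted offers into two groups.

The first group consists of the offers of tasks in $S_{>z}$. Condition on all offers of tasks outside $S_{>z}$. These determine $Z$, since $i\notin S_{>z}$, and they are independent of the offers of $S_{>z}$. The decisions on the latter now form an online rule for $S_{>z}$. Thus the first group has conditional expected weight at most $F_{S_{>z}}(r)$.

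The second group consists of the accepted offers $[a_j,k]$ with $a_j\leq z$. If it is nonempty, let $[a_j,k]$ be the first of them in the scan. That this offer is the first is determined by the offers at slots $k,\dots,r$; condition on these offers and on $Z=z$. Every offer accepted later ends before $a_j$. Task $i$ has no such offers, because $a_j\leq Z$. Those of the other tasks still have their original law, because $a_j\leq k$. The second group therefore has conditional expected weight at most
\[
w_j+F_{S\setminus\{i\}}(a_j-1)\leq\sigma_j^S\leq\sigma.
\]
This proves the claim, so $F_S(r)\leq\E\,g(Z)$.

For every $z\leq r$,
\[
\Pr(Z\leq z)=1-\exp\bigl(-\Pr(\te_i\leq z)\bigr)\leq\Pr(\te_i\leq z).
\]
As $g$ is nonincreasing and constant beyond $r$, it follows that $\E\,g(Z)\leq\E\,g(\te_i)$.
\end{proof}

\subsection{An Index Policy}

The \emph{index policy} runs $\textsc{Schedule}(N,m)$. The call $\textsc{Schedule}(S,r)$ does nothing if $S=\emptyset$, and otherwise proceeds as follows.
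\begin{enumerate}
\item Choose $i\in S$ with the largest index $\sigma_i^S$, breaking ties by task number.
\item If $i$ has been deleted, run $\textsc{Schedule}(S\setminus\{i\},r)$.
\item Otherwise accept $i$ and observe $[\ts_i,\te_i]$. Put $S^-:=\{j\in S:c_j<a_i\}$. Run $\textsc{Schedule}(S^-,\ts_i-1)$ and then $\textsc{Schedule}(S_{>\te_i},r)$.
\end{enumerate}
We analyze it by eliminating the largest index inductively, a pattern also used in Tsitsiklis's proof of the Gittins index theorem~\cite{Ts}.

\begin{theorem}\label{thm:upper}
On any instance of interval tasks, the index policy earns at least $F_N(m)$ in expectation. It therefore earns at least $\LD/(h+2)$ if the depth is at most $h$, and at least $\LD/\gamma_K$ if the width is at most $K$, where
\[
\gamma_1:=2,\qquad\gamma_K:=K+\frac1{\eu-1}\quad(K\geq2).
\]
\end{theorem}
\begin{proof}
When a call $(S,r)$ begins, there is a possibly empty range $[l,r]$ of free slots that contains $[a_j,c_j]$ for every $j\in S$, and either $r=m$ or slot $r+1$ is occupied. This holds initially. Whenever it holds, a task $j\in S$ is available if and only if $\te_j\leq r$, and in that case $I_j\subseteq[l,r]$. Step~2 keeps the range. Step~3 passes on the disjoint ranges $[l,\ts_i-1]$ and $[\te_i+1,r]$, and each subcall occupies slots only in its own range. The property thus holds for every call.

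Consequently, the reward of a call $(S,r)$ is a function of $S$, $r$ and $(I_j)_{j\in S}$ alone. Let $V(S,r)$ be the expectation of this function under the original, unconditioned laws. The task $i$ in Step~1 depends only on $S$, and $I_i$ is independent of the other intervals. Hence
\[
V(S,r)=\Pr(\te_i>r)\,V(S\setminus\{i\},r)
+\E\Bigl[\mathbf 1\{\te_i\leq r\}\bigl(w_i+V(S^-,\ts_i-1)+V(S_{>\te_i},r)\bigr)\Bigr].
\]
We prove $V(S,r)\geq F_S(r)$ by induction on $|S|$; both sides vanish when $S=\emptyset$. Tasks in $S\setminus S^-$ are never offered before slot $a_i$, so $F_{S^-}(a_i-1)=F_S(a_i-1)$. Since $\ts_i\geq a_i$, the induction hypothesis gives
\[
w_i+V(S^-,\ts_i-1)\geq w_i+F_{S^-}(a_i-1)=\sigma_i^S=\max_{j\in S}\sigma_j^S.
\]
Applying the hypothesis to the other two terms, we see that $V(S,r)$ is at least the right-hand side in Lemma~\ref{lem:split}. This completes the induction. The guarantees follow from Proposition~\ref{prop:LP}, with $h=0$ when $K=1$.
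\end{proof}

\begin{remark}
The policy solves~\eqref{eq:F} at most $n$ times, using $O(mn^2\log n)$ arithmetic operations in all once the offer probabilities are known. Finite precision costs an arbitrarily small fraction of the guarantee. Indeed, Lemma~\ref{lem:split} holds for every $i\in S$, so choosing an index within $\eta$ of the largest gives $V(S,r)\geq F_S(r)-\eta|S|$ by the same induction. Rounding errors accumulate additively in~\eqref{eq:F}, and $F_N(m)\geq(1-1/\eu)\max_iw_i$. We thus obtain $(1-\varepsilon)F_N(m)$ in time polynomial in $m$, the input size and $\log(1/\varepsilon)$.
\end{remark}

\begin{remark}
The auxiliary offers cannot be replaced by the true intervals. In Example~\ref{eg}, a backward scan of the true intervals learns at slot $3$ whether task $1$ is long, and earns $11/2>\OD$.
\end{remark}

\section{Conservative DSRSE}\label{sec:C}

In CDSRSE, accepting $i$ deletes every other task $j$ for which $I_i$ meets $[a_j,d_j]$. Let $\OC$ be the optimal expected reward. Gong and Toriello bound it by
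\begin{equation}\label{CDLP}\tag{CDLP-P}
\LC:=\max\Bigl\{\sum_iw_ix_i:\ x\geq0,\ \sum_iP^o_{ir}x_i\leq1\text{ for }r\in M\Bigr\}.
\end{equation}
For interval tasks, their analysis gives $\LC\leq\OC/p^*$, where $p^*$ is the smallest positive $P^o_{ir}$. The following bound does not depend on the probabilities.

\begin{theorem}
Over instances of interval tasks, the supremum of $\LC/\OC$ is $h+1$ for depth at most $h$, and $K$ for width at most $K$. In particular, \eqref{CDLP} is exact when starts are known.
\end{theorem}
\begin{proof}
Set $H(m+1)=0$ and
\[
H(r)=\max\bigl(\{H(r+1)\}\cup\{w_i+\E\,H(\te_i+1):a_i=r\}\bigr).
\]
Consider the policy that starts at slot $1$ and follows the maximizers. From $r$, it either moves to $r+1$, or accepts a task $i$ with $a_i=r$ and moves to $\te_i+1$. Earlier intervals end before $r$, so this task is available and has its original law. The policy earns $H(1)$ in expectation.

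Put $\lambda_r=H(r)-H(r+1)\geq0$. Then
\[
w_i\leq H(a_i)-\E\,H(\te_i+1)=\sum_{r\geq a_i}\lambda_r\Pr(\te_i\geq r).
\]
Let $x$ be feasible in~\eqref{CDLP}. The constraint at a core slot gives $x_i\leq1$. Setting $x^s_{ik}=P^s_{ik}x_i$ and $x^e_{ik}=P^e_{ik}x_i$ therefore gives a feasible solution of~\eqref{DLP}, with loads $P^o_{ir}x_i$. By Lemma~\ref{lem:load},
\[
\sum_iw_ix_i\leq\sum_r\lambda_r(y_r+B_r)\leq(h+1)H(1).
\]
The upper bound for width follows from~\eqref{eq:depth}.

For both lower bounds, take $K=h+1$ slots and $K$ tasks of unit weight. Task $k$ starts at $1$ with probability $\varepsilon$ and otherwise at $k$. It ends at $K$ with probability $\varepsilon$ and otherwise at $k$. The width is $K$ and the depth is at most $h$. Every $[a_k,d_k]$ equals $M$, so $\OC=1$. The solution $x_k=1/(1+K\varepsilon)$ is feasible, and its value tends to $K$ as $\varepsilon\to0$.
\end{proof}

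\section{Uniform Weights}\label{sec:U}

We now show that Theorem~\ref{thm:upper} is sharp, already for unit weights. The construction combines two losses. Short realizations occur at random positions and cannot be packed perfectly. In addition, \eqref{DLP} can pair a rare late start with a rare early end, although the two almost never occur together. The first effect is the familiar one of a single-server loss system, and a similar instance appears in~\cite{DSSX}.

Fix integers $\ell\geq1$ and $\delta\geq0$. For integers $q\geq L\geq2$, put
\[
\rho=\rho(\ell,\delta):=1+\frac\delta\ell+\frac1{\ell(\eu^{1/\ell}-1)},\qquad
A:=\frac L{\ell\rho},\qquad p:=\frac1{\ell q},\qquad m_0:=\delta+L+\ell-1.
\]
A \emph{block} has $q$ tasks of unit weight at each \emph{position} $k\in\{\delta+1,\dots,\delta+L\}$. A task at position $k$ starts at $k$ with probability $p$, and otherwise at $k-\delta$. Independently, with probability $p$ it is \emph{short} and ends at $k+\ell-1$. Otherwise it is \emph{long} and ends after slot $m_0$, according to a distribution that we may choose. A block has width $\delta+1$, and depth at most $\lceil\delta/\ell\rceil$ by~\eqref{eq:depth}. All its cores lie in $[1,m_0]$.

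\begin{lemma}\label{lem:block}
For a block, \eqref{DLP} has a solution of value $\rho A$ with no load outside $[1,m_0]$. The largest number $Y$ of disjoint realized intervals in the block satisfies $\E(Y-A)_+=o(L)$ as $L\to\infty$, uniformly in $q\geq L$ and in the distributions of the long ends.
\end{lemma}
\begin{proof}
For each task $i$ at position $k$, set $x_i=x^s_{ik}=x^e_{i,k+\ell-1}=p$. A slot lies in the cores of at most $\ell q$ tasks, so its total load is at most $1$. The value is $Lqp=L/\ell=\rho A$.

All long tasks contain slot $m_0+1$, so a schedule has at most one of them. Let $Y_1$ count the short tasks whose start differs from $k-\delta$, where $k$ is the position. Then $\E Y_1\leq Lqp^2\leq1$. Every other short task occupies $[k-\delta,k+\ell-1]$, which has $D:=\ell+\delta$ slots.

Call a position \emph{live} if it has a short task. Positions are live independently with probability $\pi=1-(1-p)^q$. Let $Y_2$ be the largest number of live positions at pairwise distance at least $D$. Then $Y\leq1+Y_1+Y_2$.

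A greedy scan attains $Y_2$: test positions from left to right, take each live one found, and skip the next $D-1$. Let $T$ be the number of tests. Whether a position is tested depends only on earlier positions, so $\E Y_2=\pi\,\E T$. Also $T+(D-1)Y_2\leq L+D-1$. Since $\pi\to1-\eu^{-1/\ell}$ uniformly in $q\geq L$,
\[
\E Y_2\leq\frac{L+D-1}{D-1+1/\pi}=A+o(L).
\]
Changing the status of one position changes $Y_2$ by at most $1$. A function of $L$ independent variables with this property has variance at most $L/4$~\cite[Corollary~3.2]{BLM}. Hence $\E(Y_2-A)_+=o(L)$, and the lemma follows.
\end{proof}

\begin{theorem}\label{thm:exact}
Over instances of interval tasks, the suprema of $\LD/\OD$ and of $\LD/\E[\alpha(G)]$ both equal $h+2$ for depth at most $h$. Both equal $\gamma_K$ for width at most $K$. These values are approached with unit weights and at most two possible values for each endpoint.
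\end{theorem}
\begin{proof}
Theorem~\ref{thm:upper} gives the upper bounds. For the lower bounds, take one block with $q=L$ and all long ends at $m=m_0+1$. By Lemma~\ref{lem:block},
\[
\frac{\LD}{\OD}\geq\frac{\LD}{\E[\alpha(G)]}\geq\rho(\ell,\delta)-o(1).
\]
The choice $\delta=h\ell$ has depth at most $h$, and $\rho(\ell,h\ell)\to h+2$ as $\ell\to\infty$. With $h=0$, this also settles width $1$. For $K\geq2$, the choice $\ell=1$, $\delta=K-1$ has width $K$ and gives $\rho=\gamma_K$.
\end{proof}

One could strengthen~\eqref{DLP} by using a variable for each pair of endpoints, or by adding any other constraints that hindsight-optimal schedules satisfy. The next result limits the benefit of all such changes.

\begin{proposition}\label{prop:hind}
Let $U$ be a bound with $U\geq\E[\alpha(G)]$ on every instance. Over unit-weight instances of interval tasks, the supremum of $U/\OD$ is at least $h+1$ for depth at most $h$, and at least $K$ for width at most $K$.
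\end{proposition}
\begin{proof}
Take $K=h+1$ slots and $q$ tasks for each $k\in[K]$. Such a task starts at $k$ with probability $\varepsilon$ and otherwise at $1$. It ends at $k$ with probability $\varepsilon$ and otherwise at $K$. The width is $K$ and the depth is at most $h$. The first accepted task covers all slots with probability at least $1-2\varepsilon$, so $\OD\leq1+2\varepsilon K$. As $q\to\infty$, the probability that every interval $[k,k]$ is realized tends to $1$, so $\E[\alpha(G)]\to K$. Now let $\varepsilon\to0$.
\end{proof}

In particular, the worst ratio $\E[\alpha(G)]/\OD$ at depth at most $h$ lies between $h+1$ and $h+2$. We do not determine its exact value.

\section{Mixed Task Types}\label{sec:M}

Reversing time gives the same results for localized end times. We finish by allowing both kinds of interval task in one instance, together with singleton tasks. In~\eqref{DLP}, a singleton task $i$ has variables $0\leq x_{ir}\leq P^o_{ir}$. It contributes $w_i\sum_rx_{ir}$ to the objective and load $x_{ir}$ to slot $r$~\cite{GT}. Serving only one kind of task is an obvious strategy, and it turns out to give the best possible worst-case guarantee.

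\begin{theorem}\label{thm:mixed}
Let $\mathcal C$ be the class of sets of interval tasks with depth at most $h$, and put $\gamma=h+2$; or let $\mathcal C$ be the class with width at most $K$, and put $\gamma=\gamma_K$. The supremum of $\LD/\OD$ is as follows.
\begin{center}\upshape
\begin{tabular}{lcc}
\toprule
The interval tasks form & no singleton tasks & singleton tasks allowed\\
\midrule
a set in $\mathcal C$ & $\gamma$ & $\gamma+\eu/(\eu-1)$\\
a set in $\mathcal C$ and the time reversal of a set in $\mathcal C$ & $2\gamma$ & $2\gamma+\eu/(\eu-1)$\\
\bottomrule
\end{tabular}
\end{center}
\end{theorem}
\begin{proof}
A feasible solution of~\eqref{DLP} stays feasible when restricted to one kind of task. Thus $\LD$ is at most the sum of the relaxation values of the separate kinds. A policy may ignore tasks, so by Theorem~\ref{thm:upper} each kind of interval task contributes at most $\gamma\OD$. Accepting only singleton tasks, heaviest first, collects the heaviest singleton task in every slot, as observed in~\cite{GT}. Applying Lemma~\ref{lem:cg} at each slot $r$ with $z_i=x_{ir}$ bounds their contribution by $\varphi(1)\OD=\frac{\eu}{\eu-1}\OD$. This proves the upper bounds.

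For the lower bounds, fix $\ell$ and $\delta$ such that blocks belong to $\mathcal C$, and use the notation of Section~\ref{sec:U}. Divide $m=2m_0+L^2$ slots into a left region of $m_0$ slots, a middle region of $L^2$ slots, and a right region of $m_0$ slots. List the $2m_0$ outer slots in the order
\begin{equation}\label{eq:list}
1,2,\dots,m_0,\quad m,m-1,\dots,m-m_0+1.
\end{equation}
Put $\eta=1/(4m_0L)$. The integers $q\geq L$ and $n_0>L^2$ are chosen below. There are three groups of tasks.
\begin{itemize}
\item The \emph{left tasks} form a block whose long tasks end at $m$.
\item The \emph{right tasks} form the time reversal of a block. A long right task starts at $k\in[m_0+1]$ with probability proportional to $\eta^k$.
\item There are $n_0$ singleton tasks of weight $w_0=\frac{\eu}{\eu-1}A/L^2$. Each occupies any given middle slot with probability $1/n_0$. Otherwise it occupies the $k$th slot of~\eqref{eq:list} with probability proportional to $\eta^k$.
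\end{itemize}
Lemma~\ref{lem:block} gives solutions of value $\rho A$ for the left tasks and for the right tasks. Setting $x_{ir}=1/n_0$ on the middle slots gives a solution of value $\frac{\eu}{\eu-1}A$ for the singleton tasks. These solutions load disjoint regions, so any of them can be combined. Removing tasks cannot increase $\OD$, and $\rho$ can be taken arbitrarily close to $\gamma$. All four lower bounds therefore follow once we show that $\OD\leq A+o(L)$ with all three groups present.

Fix a policy. Its \emph{opening} lasts until it has accepted one interval task or $2m_0$ singleton tasks, or has stopped. Suppose that during the opening it has accepted $j$ singleton tasks, and that these occupy the first $j$ slots of~\eqref{eq:list}. Call its next acceptance \emph{regular} if it is a singleton task in the next slot of~\eqref{eq:list}, a left task ending at $m$, or a right task starting at $\min\{j,m_0\}+1$.

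We bound the conditional probability of regularity for each choice of task.
\begin{itemize}
\item For a singleton task, its limit as $n_0\to\infty$ is $\eta^{j+1}/\sum_{k=j+1}^{2m_0}\eta^k\geq1-\eta$.
\item A left task can be available only if $j<m_0$. Its availability then says only that it starts after $j$, so it is regular with probability $1-p$.
\item For a right task, availability says that it starts after $\min\{j,m_0\}$, and possibly restricts its end, which is independent of its start. As $q\to\infty$ we have $p\to0$, so the probability of regularity again has a limit of at least $1-\eta$.
\end{itemize}
Choose $q$ and $n_0$ so that all these probabilities are at least $1-2\eta$. The opening has at most $2m_0$ acceptances, so all of them are regular with probability at least $1-1/L$.

Suppose they are all regular. If the opening ends with a left task, that task covers the middle and right regions. If it ends with a right task, that task and the earlier singleton tasks cover the left and middle regions. Otherwise the policy has stopped or has filled both outer regions, and it never accepts an interval task. In every case its total reward is at most
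\[
2m_0w_0+\max\{Y_{\mathrm{left}},\,Y_{\mathrm{right}},\,w_0W\}.
\]
Here $Y_{\mathrm{left}}$ and $Y_{\mathrm{right}}$ are the variables $Y$ of the two blocks, and $W$ counts the middle slots in which some singleton task is realized.

We have $\E W=L^2\bigl(1-(1-1/n_0)^{n_0}\bigr)$. The indicators summed in $W$ are pairwise negatively correlated, so $\operatorname{Var}W\leq L^2$. Since $w_0=O(1/L)$, it follows that $\E(w_0W-A)_+=o(L)$ and $2m_0w_0=O(1)$. By Lemma~\ref{lem:block}, the displayed bound has expectation at most $A+o(L)$.

Finally, every schedule has weight at most $2m_0+mw_0=O(L)$, so irregular openings contribute $O(1)$ in expectation. Hence $\OD\leq A+o(L)$.
\end{proof}

\begin{example}
Suppose that each interval task has at most one random endpoint. Without singleton tasks, the worst-case gap of~\eqref{DLP} is exactly $2$ if that endpoint is always the end time, and exactly $4$ if it may vary between tasks. Allowing singleton tasks raises these values to $2+\eu/(\eu-1)$ and $4+\eu/(\eu-1)$.
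\end{example}

\end{document}
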